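# How Stable Can a Near-Maximum Matching Be? Randomized Smoothing with Slack Gives Logarithmic Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of a matching algorithm is the expected number of output edges that change when one input edge is deleted. Randomized greedy has constant sensitivity but guarantees only half of the optimum. For a $(1-\varepsilon)$-approximation, the most recent bounds we know are $\Delta^{O(1/\varepsilon)}$ on graphs of maximum degree $\Delta$ and $\sqrt n\,(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}$ on general $n$-vertex graphs. In this paper, we combine two devices: (1) *randomized smoothing* of the edge weights, and (2) a random *slack* at each vertex. A single maximum-weight matching computation then gives a $(1-\varepsilon)$-approximation with sensitivity $O(\varepsilon^{-2}\log\Delta)$ on every graph. For arbitrary weights, we obtain a $(1-\varepsilon)$-approximation with Lipschitz constant $\mathrm{poly}(1/\varepsilon)\log\Delta$. We also prove that every $(1-\varepsilon)$-approximation has sensitivity $\Omega(\varepsilon^{-1}\sqrt{\log\Delta})$ on sufficiently large graphs. For each small fixed $\varepsilon$, the optimal sensitivity is therefore $(\log n)^{\Theta(1)}$.

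## 1 Introduction

Matchings assign jobs to machines and users to resources, often from noisy or changing data. An exact maximum matching is fragile, since deleting one edge can force almost every pair to change. Sensitivity (Varma and Yoshida 2021; Yoshida and Zhou 2021) and its weighted counterpart, Lipschitz continuity (Kumabe and Yoshida 2023), measure how well approximation removes this fragility.

There are two main approaches to stable matching algorithms. *Randomized greedy* has constant sensitivity and approximation ratio $1/2$. *Gibbs sampling* reaches ratio $1-\varepsilon$, but its sensitivity bounds are exponential in $1/\varepsilon$ and polynomial in the degree or in $n$ (Yoshida and Zhang 2025).

The underlying difficulty is non-smoothness. The optimal value is a maximum of linear functions of the weights, and the optimal matching is its gradient. Ding et al. (2024) meet a similar maximum in federated adversarial learning. They compare three smoothness approximations by the stability each provides, and they favor random perturbation of the parameters. They then add a slack mechanism on the clients to reduce the effect of heterogeneity. In matching, uneven degrees and competition for vertices play the role of heterogeneity. We use a loosely analogous pair of devices on a question that the earlier work leaves open:

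***Can a $(1-\varepsilon)$-approximate matching have sensitivity polynomial in $1/\varepsilon$ and $\log n$, and can the dependence on $n$ be removed altogether?***

We answer the first part positively and the second negatively. Our contributions are the following.

(1) We give a $(1-\varepsilon)$-approximation with sensitivity $O(\varepsilon^{-2}\log\Delta)$. It applies to non-bipartite graphs and to both edge and vertex deletions. The improvement over $\Delta^{O(1/\varepsilon)}$ is exponential in each parameter.

(2) We extend the algorithm to arbitrary nonnegative weights, with Lipschitz constant $\mathrm{poly}(1/\varepsilon)\log\Delta$ and no dependence on the range of the weights.

(3) We prove the lower bound $\Omega(\varepsilon^{-1}\sqrt{\log\Delta})$ for all algorithms, whatever their running time. It is the square root of our upper bound, and we do not close this quadratic gap.

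## 2 Related Work

Varma and Yoshida (2021) introduced average sensitivity for graph algorithms. They obtained ratio $1/2$ with constant sensitivity, building on Censor-Hillel, Haramaty, and Karnin (2016), and ratio $1-\varepsilon$ with average sensitivity roughly $n^{1/(1+\Omega(\varepsilon^2))}$. Yoshida and Zhou (2021) state a worst-case bound that depends only on $\varepsilon$ and grows at least exponentially in $1/\varepsilon$. The later paper of Yoshida and Zhang (2025) proves the two bounds quoted in the abstract and treats the polynomial bound as the previous best for unbounded degree. Our Theorem 3 shows that a bound depending only on $\varepsilon$ requires a degree restriction. For weighted graphs, Kumabe and Yoshida (2023) achieve ratio $1/8-\varepsilon$ with Lipschitz constant $O(1/\varepsilon)$. They later reach $1/2-\varepsilon$ for the related matching game (Kumabe and Yoshida 2024).

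Several of our tools have earlier sources. Smoothing by perturbation is classical (Kalai and Vempala 2005; Duchi, Bartlett, and Wainwright 2012). A pairing of smoothing with slack also appears in Ding et al. (2024), although our slack is a different mechanism and we use none of their theorems. Conditioning on the graph outside one vertex is the cavity method (Aldous 2001), and coupling choices by shared exponential clocks is standard (Angel and Spinka 2019). Our weight reduction adapts Gupta and Peng (2013) and the matching composition lemma of Bernstein et al. (2025). The hard graphs resemble the Ruzsa–Szemerédi graphs of Fischer et al. (2002). Their vertex set is chosen by a level-set argument in the manner of Raz (2008) and Alon and Klartag (2009). The new steps are the local inequality in Lemma 2 and the lower-bound argument.

## 3 Preliminaries

### 3.1 Approximate Matching

We consider simple graphs on a fixed set of $n$ vertices, with degrees at most a known bound $\Delta\ge2$. One may always take $\Delta=n$. For edge weights $w$, write $w(M)=\sum_{e\in M}w_e$, and let $\mathrm{OPT}(G)$ be the largest weight of a matching. Unweighted graphs have $w\equiv1$.

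For $\varepsilon\in(0,1)$, a randomized algorithm is a *$(1-\varepsilon)$-approximation* if it outputs a matching $M$ with $\mathbb E\,w(M)\ge(1-\varepsilon)\mathrm{OPT}(G)$. We write $\oplus$ for symmetric difference. Running times assume exact real arithmetic and sampling.

### 3.2 Sensitivity and Lipschitz Continuity

**Definition 1 (Neighboring Graphs).** A graph $G'$ is a *neighbor* of $G$ if it is obtained by deleting a set of edges that all share one vertex. This covers edge deletion and vertex deletion.

**Definition 2 (Sensitivity).** An algorithm has sensitivity at most $L$ if, for every $G$ and edge $e$, its outputs $M$ on $G$ and $M'$ on $G-e$ can be coupled so that $\mathbb E|M\oplus M'|\le L$.

**Definition 3 (Lipschitz Constant; Kumabe and Yoshida 2023).** An algorithm is $L$-Lipschitz if, for every graph and all nonnegative weights $w,w'$, its outputs $M,M'$ can be coupled so that
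$$\mathbb E\sum_e\big|w_e\mathbf 1[e\in M]-w'_e\mathbf 1[e\in M']\big|\le L\|w-w'\|_1 .$$

Our upper bounds couple the two runs by sharing their random variables. Our lower bound allows any coupling.

**Lemma 1.** *Give the edges of $G$ real scores such that distinct matchings have distinct total scores. Let $M,M'$ be the highest-scoring matchings of $G$ and of a neighbor $G'$. Then $M\oplus M'$ is empty, a single path, or a single cycle.*

**Remark 1.** At most two vertices are therefore covered by exactly one of $M,M'$. All remaining instability comes from vertices that stay covered but switch partners. We will bound the probability of switching by the probability of a change in coverage.

## 4 Slack Smoothing Algorithm

In this section the weights lie in $[1,W]$ for a known $W$.

### 4.1 Randomized Smoothing of the Edges

For every pair $e$ of vertices, draw an independent $Z_e\sim\mathrm{Exp}(1)$ and set $\xi_e=-\ln Z_e$. We replace $w_e$ by $w_e+\gamma\xi_e$, where
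$$\gamma=\frac{\varepsilon}{2(1+\ln2\Delta)}.$$
A vertex is now likely to switch partners only if the values of its options move by an amount comparable to $\gamma$.

### 4.2 Random Slack at the Vertices

Let $\alpha=\varepsilon/4$. Each vertex $u$ independently draws a slack $y_u$, which is $0$ with probability $1-\alpha$ and uniform on $[0,2W]$ otherwise. The slack acts as a reward for leaving $u$ uncovered. Algorithm 1 returns the matching that maximizes
$$\operatorname{score}(M)=\sum_{uv\in M}\big(w_{uv}+\gamma\xi_{uv}-y_u-y_v\big).\tag{1}$$
Almost surely, distinct matchings have distinct scores.

Let $M,M'$ be the outputs on $G$ and on a neighbor $G'$. Call a vertex a *switch* if it has degree two in $M\oplus M'$, and an *end* if it has degree one.

**Lemma 2.** *For every vertex $u$,*
$$\Pr[u\text{ is a switch}]\le\frac{10W}{\alpha\gamma}\,\Pr[u\text{ is an end}].$$

**Remark 2.** The two devices work together. Smoothing ensures that switches come with a noticeable movement in the value of being matched. The slack falls inside that movement with proportional probability, and the alternating path then stops at $u$.

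### 4.3 Sensitivity Bound

**Theorem 1.** *For weights in $[1,W]$, Algorithm 1 is a polynomial-time $(1-\varepsilon)$-approximation. For every $G$ and neighbor $G'$,*
$$\mathbb E|M\oplus M'|\le1+\frac{160\,W(1+\ln2\Delta)}{\varepsilon^2}.$$
*In particular, its sensitivity on unweighted graphs is $O(\varepsilon^{-2}\log\Delta)$.*

**Remark 3.** The random variables can be drawn once and reused as the graph changes. The matching then depends only on the current graph and the seed. For any update sequence fixed in advance, each edge or vertex update changes $O(\varepsilon^{-2}\log n)$ edges in expectation in the unweighted case.

## 5 Weighted Slack Smoothing Algorithm

Theorem 1 depends on the weight ratio $W$. Algorithm 2 removes this dependence by running Algorithm 1 on two interleaved families of weight windows. Each family yields one matching. The union of these two matchings consists of paths and cycles, and a final smoothing step selects the output from it.

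**Theorem 2.** *For arbitrary nonnegative weights, Algorithm 2 is a polynomial-time $(1-\varepsilon)$-approximation with Lipschitz constant $O(\varepsilon^{-15}\log\Delta)$.*

**Remark 4.** We have not optimized the exponent $15$. The earlier constant-factor algorithms have Lipschitz constants independent of the graph size. The next theorem shows that this is impossible for ratios close to one.

## 6 Lower Bound for All Algorithms

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le1/2000$, let $d\ge32$ be an integer, and suppose $\Delta\ge2^d+1$ and $n\ge(d/\varepsilon)^d$. Every $(1-\varepsilon)$-approximation for unweighted $n$-vertex bipartite graphs of degree at most $\Delta$ has sensitivity at least $c\sqrt d/\varepsilon$. The same bound holds for the Lipschitz constant of weighted algorithms.*

**Remark 5.** The proof uses the geometry behind the factor $\sqrt d$ in smoothing over a ball (see Lemma 9 of Ding et al. 2024). A small shift $t$ of a ball of radius $m\sqrt d$ displaces a fraction of order $\|t\|/m$ of its volume. A diagonal shift $s\in\{\pm1\}^d$ thus displaces about $\sqrt d/m$, which we make too large for the algorithm to ignore. Many matched edges must then align with $s$. Flipping one sign of $s$ changes the input at only about a $1/m$ fraction of the vertices, yet on average it changes a constant fraction of the output.

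| Setting | Earlier bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Degree at most $\Delta$ | $\Delta^{O(1/\varepsilon)}$ | $O(\varepsilon^{-2}\log\Delta)$ | $\Omega(\varepsilon^{-1}\sqrt{\log\Delta})$ |
| $n$ vertices, fixed $\varepsilon$ | $\sqrt n\,(\log n)^{O(1)}$ | $O(\log n)$ | $\Omega(\sqrt{\log n/\log\log n})$ |
| Arbitrary weights | $O(1/\varepsilon)$, at ratios below $1/2$ | $O(\varepsilon^{-15}\log\Delta)$ | $\Omega(\varepsilon^{-1}\sqrt{\log\Delta})$ |

*Table 1: Summary of the bounds. All of our bounds are for ratio $1-\varepsilon$. The lower bounds hold in the range of Theorem 3.*

## 7 Conclusion

Smoothing the edges and giving the vertices random slack makes near-maximum matching stable up to a logarithmic factor, with or without weights. No algorithm can avoid a power of this logarithm. Two questions remain: where the optimal sensitivity lies between $\varepsilon^{-1}\sqrt{\log\Delta}$ and its square, and which approximation ratios allow constant sensitivity.

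## References

- Aldous, D. 2001. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*.
- Alon, N.; and Klartag, B. 2009. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*.
- Angel, O.; and Spinka, Y. 2019. Pairwise optimal coupling of multiple random variables. arXiv preprint.
- Bernstein, A.; Chen, J.; Dudeja, A.; Langley, Z.; Sidford, A.; and Tu, T.-W. 2025. Matching composition and efficient weight reduction in dynamic matching. *SODA*.
- Censor-Hillel, K.; Haramaty, E.; and Karnin, Z. 2016. Optimal dynamic distributed MIS. *PODC*.
- Ding, W.; An, Y.; Chen, L.; Kan, S.; Wu, F.; and Qu, Z. 2024. How does the smoothness approximation method facilitate generalization for federated adversarial learning? arXiv:2412.08282.
- Duchi, J.; Bartlett, P.; and Wainwright, M. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*.
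- Fischer, E.; Lehman, E.; Newman, I.; Raskhodnikova, S.; Rubinfeld, R.; and Samorodnitsky, A. 2002. Monotonicity testing over general poset domains. *STOC*.
- Gupta, M.; and Peng, R. 2013. Fully dynamic (1+ε)-approximate matchings. *FOCS*.
- Kalai, A.; and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*.
- Kumabe, S.; and Yoshida, Y. 2023. Lipschitz continuous algorithms for graph problems. *FOCS*.
- Kumabe, S.; and Yoshida, Y. 2024. Lipschitz continuous allocations for optimization games. *ICALP*.
- Raz, R. 2008. A counterexample to strong parallel repetition. *FOCS*.
- Varma, N.; and Yoshida, Y. 2021. Average sensitivity of graph algorithms. *SODA*.
- Yoshida, Y.; and Zhang, Z. 2025. Low-sensitivity matching via sampling from Gibbs distributions. arXiv preprint.
- Yoshida, Y.; and Zhou, S. 2021. Sensitivity analysis of the maximum matching problem. *ITCS*.

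## Appendix A: Algorithms

All random variables below are independent, and two runs being compared share them.

**Algorithm 1: Slack Smoothing** (weights in $[1,W]$, accuracy $\varepsilon$).

1. Draw $\xi_e$ and $y_u$ as in Section 4.
2. Return the matching maximizing (1), using an exact maximum-weight matching algorithm.

**Algorithm 2: Weighted Slack Smoothing** (set $\eta=\varepsilon/15$).

1. *Round.* Discard edges of weight zero. Draw $\theta$ uniformly from $[0,1]$ and round every remaining weight down to the grid $\{(1+\eta)^{k+\theta}:k\in\mathbb Z\}$. Later steps use the rounded weights.
2. *Form windows.* The class of $e$ is $\lfloor\log_{1/\eta}w_e\rfloor$. For $j\in\{0,3\}$ and $q\in\mathbb Z$, let $H_{j,q}$ contain the edges of classes $6q+j+1,\dots,6q+j+5$. Put $H_j=\bigcup_qH_{j,q}$.
3. *Solve.* On each nonempty $H_{j,q}$, divide the weights by $\eta^{-(6q+j+1)}$ and run Algorithm 1 with $W=\eta^{-5}$ and accuracy $\eta$. Call the result $M_{j,q}$.
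4. *Merge.* Let $N_j$ consist of the edges of each $M_{j,q}$ that touch no edge of any $M_{j,q'}$ with $q'>q$. Each $N_j$ is a matching. Put $U=N_0\cup N_3$.
5. *Select.* Keep each edge of $U$ with probability $1-\eta$. Draw $\hat w_e$ uniformly from $[w_e,(1+\eta)w_e]$. Return the matching of kept edges with the largest $\hat w$-weight.

## Appendix B: Useful Lemmas

### Proof of Lemma 1

Let $C$ be a component of $M\oplus M'$ containing no deleted edge. Then $M\oplus C$ is a matching of $G$, and $M'\oplus C$ is a matching of $G'$. Their scores sum to the scores of $M$ and $M'$, which contradicts the strict optimality of both.

Hence every component contains a deleted edge, and that edge must belong to $M$. The deleted edges share a vertex, so $M$ contains at most one of them. ∎

### Proof of Lemma 2

*Step 1: the choice at $u$.* Adding $\sum_vy_v$ to (1) gives the equivalent objective
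$$\sum_{e\in M}(w_e+\gamma\xi_e)+\sum_{v\text{ uncovered}}y_v .$$
Let $f(H)$ be its maximum on a graph $H$, where the second sum runs over the vertices of $H$.

Condition on all random variables except $y_u$ and the $Z_e$ with $e\ni u$. For each edge $e=uv$ of $G$, put
$$\lambda_e=\exp\Big(\frac{w_e+f(G-u-v)-f(G-u)}{\gamma}\Big).$$
Define $\lambda'_e$ from $G'$ in the same way, with $\lambda'_e=0$ if $e$ is deleted. These numbers are fixed by the conditioning. Since $f(G-u)\ge f(G-u-v)+y_v$, and likewise for $G'$, they are all at most $e^{W/\gamma}$.

Let $z=e^{-y_u/\gamma}\le1$. The best matching that uses $e$ has value $f(G-u)-\gamma\ln(Z_e/\lambda_e)$. The best one that leaves $u$ uncovered has value $f(G-u)-\gamma\ln z$. So $M$ covers $u$ by the edge minimizing $Z_e/\lambda_e$ if this minimum is below $z$, and otherwise leaves $u$ uncovered. The same holds for $M'$ with $\lambda'$.

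Write
$$\lambda_e^+=\max(\lambda_e,\lambda'_e),\qquad\lambda_e^-=\min(\lambda_e,\lambda'_e),$$
$$\Lambda=\sum_e\lambda_e^+,\qquad\Gamma=\sum_e(\lambda_e^+-\lambda_e^-),\qquad\Lambda_1=\max(1,\Lambda).$$
We may assume that $u$ has at least two edges in $G$, since otherwise it cannot be a switch.

*Step 2: switches.* Let $T_e=\min_{g\ne e}Z_g/\lambda_g^+$, where $g$ ranges over edges at $u$. This variable is exponential with rate $R_e=\Lambda-\lambda_e^+$ and is independent of $Z_e$.

Suppose $u$ is a switch, and let $e$ minimize $Z_e/\lambda_e^+$. A run in which $e$ has rate $\lambda_e^+$ chooses $e$. The other run chooses a different edge, whose ratio is at least $T_e$ and is below both $1$ and $Z_e/\lambda_e^-$. Therefore
$$T_e<1\qquad\text{and}\qquad\lambda_e^-T_e<Z_e<\lambda_e^+T_e.\tag{2}$$

For a fixed $e$, event (2) has probability at most $\lambda_e^+-\lambda_e^-$, because $Z_e$ has density at most one. Dropping the condition $T_e<1$ gives a second bound:
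$$\mathbb E\big[e^{-\lambda_e^-T_e}-e^{-\lambda_e^+T_e}\big]=\frac{R_e}{R_e+\lambda_e^-}-\frac{R_e}{R_e+\lambda_e^+}\le\frac{\lambda_e^+-\lambda_e^-}{\Lambda}.$$
Taking the smaller bound and summing over $e$,
$$\Pr[u\text{ is a switch}]\le\Gamma/\Lambda_1.\tag{3}$$

*Step 3: ends.* Given $z$, the probability that exactly one run leaves $u$ uncovered is
$$e^{-z\sum_e\lambda_e}+e^{-z\sum_e\lambda'_e}-2e^{-z\Lambda}\ge z\Gamma e^{-z\Lambda}.$$
Here we used $e^x\ge1+x$ and $2\Lambda-\sum_e\lambda_e-\sum_e\lambda'_e=\Gamma$.

The continuous part of $y_u$ has density $\alpha/(2W)$ on $[0,2W]$, and $|dy_u|=\gamma\,dz/z$. Hence
$$\Pr[u\text{ is an end}]\ge\frac{\alpha\gamma\Gamma}{2W}\int_{e^{-2W/\gamma}}^1e^{-z\Lambda_1}\,dz .$$
We have $\Lambda_1\le\Delta e^{W/\gamma}$ and $\gamma\ln2\Delta\le W$. The range of integration therefore contains $[1/(2\Lambda_1),1/\Lambda_1]$. The integral is at least $(e^{-1/2}-e^{-1})/\Lambda_1\ge1/(5\Lambda_1)$, so
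$$\Pr[u\text{ is an end}]\ge\frac{\alpha\gamma}{10W}\cdot\frac{\Gamma}{\Lambda_1}.$$
Combining this with (3) and removing the conditioning proves the lemma. ∎

## Appendix C: Analysis of Slack Smoothing

### Proof of Theorem 1

*Sensitivity.* Counting degrees gives
$$|M\oplus M'|=\#\text{switches}+\tfrac12\,\#\text{ends}.$$
By Lemma 1 there are at most two ends. Summing Lemma 2 over the vertices,
$$\mathbb E|M\oplus M'|\le\frac{20W}{\alpha\gamma}+1=\frac{160\,W(1+\ln2\Delta)}{\varepsilon^2}+1 .$$

*Approximation.* Fix an optimal matching, and let $M^\circ$ consist of its edges whose endpoints both have slack zero. Since $M^\circ$ is independent of $\xi$ and $\mathbb E\xi_e>0$,
$$\mathbb E\operatorname{score}(M)\ge\mathbb E\operatorname{score}(M^\circ)\ge(1-2\alpha)\mathrm{OPT}.$$

Put $t=\ln2\Delta$. The slacks are nonnegative, so
$$\operatorname{score}(M)\le w(M)+\gamma t|M|+\gamma\sum_{e\in G}(\xi_e-t)_+ .$$
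Every matching has at most $\mathrm{OPT}$ edges, because weights are at least one. The endpoints of a maximal matching cover all edges, so $G$ has at most $2\Delta\,\mathrm{OPT}$ edges. Also $\Pr[\xi_e>x]\le e^{-x}$, which gives $\mathbb E(\xi_e-t)_+\le1/(2\Delta)$. Thus
$$\mathbb E\,w(M)\ge\big(1-2\alpha-\gamma(t+1)\big)\mathrm{OPT}=(1-\varepsilon)\mathrm{OPT}.\qquad∎$$

## Appendix D: Analysis of Weighted Slack Smoothing

Until the last step of this appendix, $w$ denotes the rounded weights.

**Lemma 3.** *On a graph $U$ of maximum degree two, Step 5 of Algorithm 2 is a $(1-2\eta)$-approximation. If $U'$ is another such graph, with the same weights on common edges, the outputs satisfy*
$$\mathbb E\,w(M\oplus M')\le5\eta^{-2}\,w(U\oplus U').$$

*Proof.* The approximation ratio is at least $(1-\eta)/(1+\eta)\ge1-2\eta$.

For stability, pass from $U$ to $U'$ through $U\cap U'$, one edge at a time. It suffices to treat the deletion of one edge $e$. Condition on the kept edges, and let $F$ denote the largest $\hat w$-weight of a matching of kept edges.

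A kept edge $g=ab\ne e$ is selected exactly when
$$\hat w_g>F(U-g)-F(U-a-b).$$
This threshold is independent of $\hat w_g$. Deleting $e$ lowers each of its two terms by an amount in $[0,2w_e]$, so the threshold moves by at most $2w_e$. It does not move unless $e$ and $g$ lie in the same component of kept edges. In that case, $g$ changes status with probability at most $2w_e/(\eta w_g)$.

The expected number of such edges $g$ is at most $2\sum_{k\ge1}(1-\eta)^k\le2/\eta$. Including $e$ itself, the expected changed weight is at most $w_e+4w_e/\eta^2$. ∎

The next lemma is a version of the composition lemma of Bernstein et al. (2025). We include a proof.

**Lemma 4.** *Let $N_j\subseteq H_j$ be matchings, and put $\delta_j=\mathrm{OPT}(H_j)-w(N_j)$ for $j\in\{0,3\}$. Then*
$$\mathrm{OPT}(N_0\cup N_3)\ge(1-4\eta)\mathrm{OPT}(G)-\delta_0-\delta_3 .$$

*Proof.* Fix $j$. Call an edge *outer* if its class is $j$ modulo $6$, that is, if it lies outside $H_j$. Call it *central* if its class is $j+2$, $j+3$ or $j+4$ modulo $6$. Between an outer edge and a central edge, the lighter has at most $\eta$ times the weight of the heavier.

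Take any matching $M$. Along each component of $M\oplus N_j$, list the outer and central edges of $M$ in order, cyclically if the component is a cycle. Whenever two consecutive listed edges have different types, mark the lighter one. Each edge is the heavier member of at most two pairs, so the marked weight is at most $2\eta\,w(M)$.

Remove the marked edges to obtain $M^-$. No component of $M^-\oplus N_j$ contains edges of $M^-$ of both types. Let $C$ be the union of the components with no outer edge. Then $N_j\oplus C$ is a matching in $H_j$, so
$$w(C\cap M^-)-w(C\cap N_j)\le\delta_j .$$
Thus $M^-\oplus C$ is a matching of weight at least $(1-2\eta)w(M)-\delta_j$. Each of its edges is either in $N_j$ or is a non-central edge of $M$.

Apply this operation to an optimal matching with $j=0$, and then to the result with $j=3$. Every edge is central for one of these two values. The final matching therefore lies in $N_0\cup N_3$. ∎

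### Proof of Theorem 2

*Approximation.* An edge $g\in M_{j,q'}$ touches at most two edges of $M_{j,q}$ for each $q<q'$. Each of them weighs at most $\eta^{6(q'-q)-5}w_g$. Their total weight over all $q<q'$ is at most
$$\frac{2\eta}{1-\eta^6}\,w_g\le3\eta\,w_g.\tag{4}$$
Hence $w(N_j)\ge(1-3\eta)\sum_qw(M_{j,q})$.

Since $\sum_q\mathrm{OPT}(H_{j,q})\ge\mathrm{OPT}(H_j)$, Theorem 1 gives $\mathbb E\delta_j\le4\eta\,\mathrm{OPT}(G)$. Lemma 4 then gives $\mathbb E\,\mathrm{OPT}(U)\ge(1-12\eta)\mathrm{OPT}(G)$. Step 5 loses a further fraction of at most $2\eta$, and rounding loses at most $\eta$. The ratio is at least $1-15\eta=1-\varepsilon$.

*Deleting an edge.* Fix the rounded weights and delete an edge $e$. For each $j$, this affects at most one window, whose weights are at most $\eta^{-5}w_e$. By Theorem 1, the matching of that window changes on a set $C$ with
$$\mathbb E\,w(C)\le\eta^{-5}w_e\cdot O(\eta^{-7}\log\Delta).$$
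An edge can enter or leave $N_j$ only if it lies in $C$, or lies in the matching of a lower window and touches $C$. By (4), $N_j$ changes by weight at most $(1+3\eta)w(C)$. Step 5 uses independent randomness, so Lemma 3 gives
$$\mathbb E\,w(M\oplus M')\le Kw_e,\qquad K=O(\eta^{-14}\log\Delta).\tag{5}$$

*Changing an original weight.* By the triangle inequality, it suffices to raise a single weight from $a\ge0$ to $b>a$. If the two rounded values agree, the outputs agree and their distance in Definition 3 is at most $b-a$.

Otherwise, compare both runs with the run in which the edge is absent. Original weights are at most $1+\eta$ times rounded weights. By (5), the expected distance given $\theta$ is at most $(1+\eta)K(a+b)\le4Kb$.

Let $p$ be the probability that the rounded values differ. If $b\ge2a$, then $pb\le2(b-a)$. If $b<2a$, then
$$p\le\frac{\ln(b/a)}{\ln(1+\eta)}\le\frac{2(b-a)}{\eta a},$$
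so $pb\le4(b-a)/\eta$. The Lipschitz constant is at most $1+16K/\eta=O(\varepsilon^{-15}\log\Delta)$. ∎

## Appendix E: Analysis of the Lower Bound

Put $m=\lfloor\sqrt d/(48\varepsilon)\rfloor$. The assumptions of Theorem 3 give $m\ge41\sqrt d$ and $m\ge\sqrt d/(49\varepsilon)$. We first construct a lattice substitute for a Euclidean ball.

**Lemma 5.** *There is a nonempty set $B\subseteq\{-m+1,\dots,m-1\}^d$, invariant under coordinate permutations and sign changes, such that:*

1. *$|B\oplus(B+2\mathbf e_i)|\le20|B|/m$ for every coordinate vector $\mathbf e_i$;*
2. *$|B\setminus(B-s)|\le|B|/4$ for every $s\in\{\pm1\}^d$.*

*Proof.* Let $g(k)=(m-|k|)_+$ and $A=\sum_{k\in\mathbb Z}g(k)^2=(2m^3+m)/3$. Consider the probability distribution
$$\rho(x)=\prod_{i=1}^d\frac{g(x_i)^2}{A}$$
and its level sets $B_t=\{x:\rho(x)>t\}$. These sets have the required symmetries. Each meets every axis-parallel line in a symmetric interval, possibly empty.

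Draw $t>0$ with density $|B_t|$, which integrates to one. Then
$$\mathbb E\frac{|B_t\cap\{x_1=0\}|}{|B_t|}=\frac{m^2}{A}\le\frac3{2m},\qquad
\mathbb E\frac{|B_t\setminus(B_t-\mathbf 1)|}{|B_t|}=d_{TV}\big(\rho,\rho(\cdot+\mathbf 1)\big).$$

The Hellinger affinity in one coordinate is
$$\frac1A\sum_kg(k)g(k+1)=1-\frac mA\ge1-\frac3{2m^2}.$$
Affinities multiply over coordinates, and $d_{TV}\le\sqrt{1-\text{affinity}^2}$. The second expectation is therefore at most $\sqrt{3d}/m$.

By Markov's inequality, some level set $B$ has both ratios at most three times these bounds. The second ratio is then at most $3\sqrt{3d}/m\le1/4$, and sign symmetry gives property 2.

The number of lines in direction $i$ that meet $B$ equals $|B\cap\{x_i=0\}|\le5|B|/m$. Each contributes at most four points to $B\oplus(B+2\mathbf e_i)$. This gives property 1. ∎

### Proof of Theorem 3

*Step 1: the graphs.* Let $N=|B|$, and take a left copy and a right copy of $B$. Join left $x$ to right $y$ whenever $y-x\in\{\pm1\}^d$. We call such an edge $e$ a *lattice edge* and write $\sigma_e=y-x$.

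Give each of these $2N$ vertices a private auxiliary vertex. For $s\in\{\pm1\}^d$, put
$$P_s=B\cap(B-s),\qquad Q_s=P_s+s.$$
The graph $G_s$ contains all lattice edges. In addition, each left vertex outside $P_s$ and each right vertex outside $Q_s$ is joined to its auxiliary vertex by a pendant edge.

These graphs are bipartite, have degree at most $2^d+1$, and use $4N\le(d/\varepsilon)^d$ vertices. We pad them with isolated vertices.

The pendant edges, together with the edges from $x\in P_s$ to $x+s$, form a matching that covers every non-isolated vertex. Hence any matching $M$ leaves exactly $2(\mathrm{OPT}-|M|)$ non-isolated vertices uncovered. Also $\mathrm{OPT}\le2N$.

Let $s^i$ be $s$ with coordinate $i$ flipped. By property 1 of Lemma 5, applied on each side,
$$G_s\text{ and }G_{s^i}\text{ differ in at most }40N/m\text{ edges}.\tag{6}$$

*Step 2: good matchings align with $s$.* Let $X$ and $Y$ be the sets of left and right points covered by lattice edges of $M$. A point of $P_s\setminus X$ is uncovered, and a point of $X\setminus P_s$ has an uncovered auxiliary neighbor. The same holds on the right, so
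$$|X\oplus P_s|+|Y\oplus Q_s|\le2(\mathrm{OPT}-|M|).$$

Let $\varphi(x)$ be $\langle x,s\rangle$ clipped to $[-T,T]$, where $T=3m\sqrt d$. Summing over the lattice edges of $M$,
$$\sum_{e}|\langle\sigma_e,s\rangle|\ge\sum_{y\in Y}\varphi(y)-\sum_{x\in X}\varphi(x)\ge\sum_{x\in P_s}\big(\varphi(x+s)-\varphi(x)\big)-2T(\mathrm{OPT}-|M|).$$

By sign symmetry, the mean of $\langle x,s\rangle^2$ over $B$ is at most $m^2d$. So at least $3N/4$ points satisfy $|\langle x,s\rangle|\le2m\sqrt d$. By property 2, at least $N/2$ of them lie in $P_s$. Since $d\le m\sqrt d$, each of these contributes exactly $d$ to the last sum. All other terms of that sum are nonnegative.

For a lattice edge $e$, let $p_e(s)$ be the probability that the algorithm selects $e$ on $G_s$. Since $\mathbb E(\mathrm{OPT}-|M|)\le2\varepsilon N$,
$$\sum_ep_e(s)\,|\langle\sigma_e,s\rangle|\ge\frac{dN}2-12\varepsilon m\sqrt d\,N\ge\frac{dN}4 .$$
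As $\sum_ep_e(s)\le N$, the Cauchy–Schwarz inequality gives
$$\sum_ep_e(s)\,\langle\sigma_e,s\rangle^2\ge\frac{d^2N}{16}\qquad\text{for every }s.\tag{7}$$

*Step 3: alignment forces change.* Write
$$\langle\sigma_e,s\rangle^2=d+\sum_is_ih_{e,i}(s),\qquad h_{e,i}(s)=\sigma_{e,i}\sum_{j\ne i}\sigma_{e,j}s_j .$$
The function $h_{e,i}$ does not depend on $s_i$, and $|h_{e,i}|\le d$. For uniformly random $s$, it follows that
$$\mathbb E_s\big[p_e(s)\,s_i\,h_{e,i}(s)\big]\le\frac d2\,\mathbb E_s\big|p_e(s)-p_e(s^i)\big|.$$
Averaging (7) over $s$ yields
$$\frac{d^2N}{16}\le dN+\frac{d^2}{2}\max_{s,i}\|p(s)-p(s^i)\|_1 .$$
Since $d\ge32$, some pair $(s,i)$ has $\|p(s)-p(s^i)\|_1\ge N/16$.

Under any coupling, the expected symmetric difference of two outputs is at least the $\ell_1$ distance between their edge marginals. Pass from $G_s$ to $G_{s^i}$ one pendant edge at a time. All intermediate graphs are bipartite and have degree at most $2^d+1$. If the algorithm has sensitivity $L$, then (6) gives $40NL/m\ge N/16$. Therefore
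$$L\ge\frac m{640}\ge\frac{\sqrt d}{31360\,\varepsilon}.$$

For the Lipschitz statement, use the fixed graph containing all lattice edges and all possible pendant edges, and encode $G_s$ by weights in $\{0,1\}$. After zero-weight output edges are discarded, Steps 2 and 3 apply unchanged. The lattice edges always have weight one, and the two weight vectors are within $\ell_1$ distance $40N/m$. The same bound follows. ∎
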